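# The Price of Linear Time for Every Algorithm: Sharp Bounds for Smooth Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Kernel Interpolation (SKI) with $m$ inducing points approximates the $n\times n$ Gram matrix of a three times differentiable kernel with spectral error $O(nm^{-3/d})$. Moreno, Xiao and Mei deduced that, for stationary kernels, a fixed error costs essentially linear time when $d\le3$. For $d>3$ their linear-time guarantee degrades to about $n^{1-3/d}$. They proved no lower bound and left non-stationary kernels open.

We determine, up to logarithms, how many kernel evaluations any algorithm needs, for every smoothness $r$, dimension $d$ and tolerance. For general kernels, a fixed error is attainable in linear time if and only if $r/d>(1+\sqrt{17})/4$. For $r=3$ this means $d\le2$, and the cost in dimension three is $n^{6/5}$. For stationary kernels with $r=3$, the error $n^{1-3/d}$ is optimal among methods linear in the kernel, and no method reaches a fixed error in linear time once $d\ge7$. The posterior mean is cheaper than the Gram matrix: for general kernels it takes nearly linear time exactly when $d\le r$.

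## 1 Introduction

Gaussian process (GP) regression on $n$ inputs is carried out through the Gram matrix $K$ of a kernel. Merely forming $K$ takes $n^2$ kernel evaluations, so large problems need an approximation that is cheap to build and to apply.

SKI (Wilson & Nickisch, 2015) interpolates the kernel from a grid of $m$ points. For a stationary kernel, a product with the resulting matrix costs $O(n+m\log m)$. Moreno et al. (2025) showed that $m\asymp(n/\epsilon)^{d/3}$ suffices for spectral error $\epsilon$, which singles out dimension three as the boundary of nearly linear time.

That boundary comes from an upper bound for one method. Could a better analysis, or a different algorithm, move it? What remains without stationarity, where the error bound still holds but the fast product is lost? We answer these questions in the model in which SKI operates, where the kernel is a smooth function accessed through its values.

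| Task | Kernels | Algorithms | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|---|---|
| Gram matrix | all | all | $14/27$ | $8/9$ | $6/5$ | $4d/(2d+3)$ |
| Gram matrix | stationary | linear | $1/3$ | $2/3$ | $1$ | $\min\{2,\,3d/(d+6)\}$ |
| Gram matrix | stationary | all | $2/7$ | $1/2$ | $2/3$ | $2d/(d+6)$ |
| Posterior mean | all | all | $1/2$ | $4/5$ | $1$ | $2-3/d$ |

*Table 1. Three derivatives and a fixed tolerance. An entry $\gamma$ means that $n^\gamma$ kernel evaluations are necessary and sufficient, up to logarithms. In rows 1, 2 and 4 the running time is $O(n)+\tilde O(n^\gamma)$.*

We make three contributions.

1. We find the complexity of approximating the Gram matrix of a general smooth kernel. The lower bound hides a random matrix between two length scales, and a compressed multilevel form of SKI matches it.
2. We find the number of evaluations needed for stationary kernels, both for linear methods and for arbitrary ones.
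3. We give a lower bound for the log-likelihood and matching bounds for the posterior mean.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats the Gram matrix, Section 5 treats GP computations, and Section 6 states the limitations.

## 2 Related Work

Three lines of work are relevant. The first concerns fast kernel matrices. Besides Moreno et al. (2025), it includes variants of SKI on other grids (Kapoor et al., 2021; Yadav et al., 2022), Fourier methods for a particular non-stationary family (Kielstra & Lindsey, 2024), and compression by interpolets (Harbrecht & Rosi, 2026). These papers analyze specific methods, whereas we ask what any method can do.

The second counts evaluations of unstructured matrices. For matrices with bounded entries, error $n/t$ costs $\tilde O(nt^2)$ sampled entries (Achlioptas & McSherry, 2007). This falls to $\tilde O(nt)$ for positive semidefinite matrices by Nyström sampling (Musco & Musco, 2017). Bhattacharjee et al. (2023) give lower bounds for such problems. Fernández et al. (2019) prove a lower bound for kernel ridge regression using hidden clusters, and our posterior lower bound adapts their idea. For general kernels with three derivatives and a fixed tolerance, SKI with a dense inducing matrix uses $n^{2d/3}$ evaluations and Nyström sampling uses $\tilde O(n^{1+d/(d+3)})$. The first row of Table 1 improves on both in every dimension.

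The third supplies techniques. Multilevel sampling of a smooth kernel is due to Heinrich (1998), who found the randomized complexity of Fredholm equations with kernels that need not be positive definite. His is the closest earlier work to Theorem 4.1. Our exponents come from combining that idea with positivity. The gain of $1/2$ in the rate behind Theorem 4.3 is known, up to logarithms, for $L^2$ recovery of functions with summable spectrum (Voigtlaender, 2022). We need it for an arbitrary measure, and remove the logarithms by iterating an estimator in the style of Juditsky & Nemirovski (2000). We also use the data-adapted wavelets known as samplets (Harbrecht & Multerer, 2022).

## 3 Gaussian Processes, Kernel Classes and the Cost Model

### 3.1 Gaussian Processes

The design is $x_1,\dots,x_n\in[0,1]^d$, with repetitions allowed, and $K_{ij}=k(x_i,x_j)$. Given responses $y$ and noise variance $\sigma^2$, the log-likelihood is
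$$\mathcal L=-\tfrac12y^\top(K+\sigma^2I)^{-1}y-\tfrac12\log\det(K+\sigma^2I)-\tfrac n2\log2\pi .$$
The posterior mean at the design is $Hy$, where $H=K(K+\sigma^2I)^{-1}$.

### 3.2 Kernel Classes

Fix integers $r,d\ge1$ and put $\beta=r/d$.

**Definition 3.1.** The class $\mathcal K_r$ consists of the positive semidefinite kernels on $[0,1]^d$ whose partial derivatives of total order at most $r$ are continuous and bounded by $1$. The class $\mathcal S_r$ consists of the kernels $\kappa(x-x')$, where $\kappa$ is positive semidefinite on $\mathbb R^d$ and satisfies the same bounds there.

The analysis of cubic convolution in Moreno et al. corresponds to $r=3$.

### 3.3 Algorithms

**Definition 3.2.** An algorithm knows the design and may evaluate $k$, or $\kappa$ in the stationary case, anywhere in its domain. It may be adaptive and randomized. It must succeed with probability at least $2/3$ on every input, and we count its largest number of evaluations. It is *linear* if, once its random seed is fixed, the evaluation points are fixed and the output is linear in the values.

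Every form of SKI whose inducing points and weights are chosen independently of the kernel is linear.

Time is measured in exact real arithmetic with rounding, at unit cost per evaluation. For a matrix $\hat K$, it covers building a representation and computing one product $\hat Kv$. The product may use a randomized iteration whose error and failure probability are polynomially small.

For a spectral tolerance $0<\epsilon\le n$, write $\tau=n/\epsilon$. Tildes hide powers of $\log(2+n+\tau)$. Constants depend on $r$, $d$ and any parameter declared fixed. A lower bound is asserted once its leading quantity exceeds a constant. Operator norms are spectral unless marked otherwise.

## 4 The Cost of the Gram Matrix

The task in this section is to output $\hat K$ with $\|K-\hat K\|\le\epsilon$.

### 4.1 General Kernels

The hard kernels have $M$ wide bumps on one half of the domain and $N$ narrow bumps on the other. Their cross-covariance is $\theta$ times a sign matrix. Smoothness forces $\theta\lesssim N^{-\beta}$. Positive semidefiniteness, together with smoothness, forces $\theta\lesssim(MN)^{-\beta/2}M^{-1/2}$. An algorithm must learn most of the signs once $\theta\gtrsim\sqrt M/\tau$. This leads to the following maximum over real $M,N$:
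$$G(n,\tau)=\max\left\{MN:\ 1\le M\le N\le n,\ \ N^\beta M^{1/2}\le\tau,\ \ (MN)^{\beta/2}M\le\tau\right\}.\tag{1}$$
Our main theorem says that this is the only obstruction.

**Theorem 4.1.** On $\mathcal K_r$, every algorithm needs $\Omega(G(n,\tau)/\log n)$ evaluations. If $n$ is a power of $2^d$, this holds even when the design is a regular grid. Conversely, for every design, $\tilde O(G(n,\tau))$ evaluations and time $O(n)+\tilde O(G(n,\tau))$ suffice.

*Proof.* See Appendices B.1–B.3.

### 4.2 Stationary Kernels

The next theorem shows that no linear method needs fewer evaluations than SKI as long as the SKI grid has at most $n$ points. Beyond that size, SKI with a sparse correction is optimal.

**Theorem 4.2.** Let $F=\min\{\tau^{1/\beta},\ (n\tau^2)^{1/(1+2\beta)},\ n^2\}$. On $\mathcal S_r$, every linear algorithm needs $\Omega(F)$ evaluations. There is a linear algorithm with $\tilde O(F)$ evaluations and time $O(n)+\tilde O(F)$.

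*Proof.* See Appendix B.4.

A nonlinear algorithm can exploit the finite mass of the spectral measure. We determine the resulting gain with no logarithmic gap.

**Theorem 4.3.** On $\mathcal S_r$, the optimal number of evaluations over all algorithms is $\Theta\big(\min\{\tau^{2/(1+2\beta)},\,n^2\}\big)$.

*Proof.* See Appendix B.5. The upper bound concerns evaluations only, not time.

### 4.3 What Linear Time Can Achieve

Solving (1) gives the threshold for general kernels.

**Corollary 4.4.** On $\mathcal K_r$ with fixed $\epsilon$, the optimal number of evaluations is $\tilde\Theta(n^\gamma)$, where
$$\gamma=\frac{4\beta+2}{\beta(2\beta+3)}\ \text{ if }2\beta^2+\beta\ge2,\qquad \gamma=\frac4{2+\beta}\ \text{ otherwise.}$$
Time $O(n)$ is attainable if and only if $\beta>(1+\sqrt{17})/4$. The smallest error attainable in time $\tilde O(n)$ is $\tilde\Theta(n^{1-\alpha})$, where
$$\alpha=\min\Big\{\beta,\ \frac{\beta(2\beta+3)}{4\beta+2}\Big\}.$$

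*Proof.* See Appendix B.6.

For $r=3$, these results show how far the linear-time theorem of Moreno et al. can be improved.

- **Stationary kernels, linear methods.** The error $n^{1-3/d}$ is optimal in nearly linear time, so the boundary $d=3$ cannot move.
- **Stationary kernels, all methods.** Linear time forces error $\Omega(n^{1/2-3/d})$, so the boundary cannot move past $d=6$.
- **General kernels.** Fixed error in linear time remains possible for $d\le2$. At $d=3$, the best error in nearly linear time is $\tilde\Theta(n^{1/6})$. For $d\ge6$ it is $\tilde\Theta(n^{1-3/d})$, which matches SKI's stationary guarantee.

## 5 Applications to Gaussian Processes

### 5.1 The Log-Likelihood

Hyperparameter estimation relies on $\mathcal L$. The stationary lower bound already applies to this single number.

**Proposition 5.1.** Fix $\sigma>0$. Computing $\mathcal L$ to within $1/64$ on $\mathcal S_r$ requires $\Omega(n^{2/(1+2\beta)})$ evaluations.

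*Proof.* See Appendix C.1.

### 5.2 The Posterior Mean

Moreno et al. control the posterior mean through $\|K-\hat K\|$. For general kernels this route loses a power of $n$, because the posterior is insensitive to errors in directions of large prior variance.

**Theorem 5.2.** Fix $\sigma>0$ and a sufficiently small $\epsilon>0$. Put $\gamma'=2/(1+\beta)$ if $\beta\ge1$, and $\gamma'=2-\beta$ if $\beta\le1$. On $\mathcal K_r$, computing $\hat\mu$ with $\|\hat\mu-Hy\|\le\epsilon\|y\|$ requires $\Omega(n^{\gamma'})$ evaluations, and $\tilde O(n^{\gamma'})$ suffice. The total time, including all linear solves, is $O(n)$ if $\beta>1$ and $\tilde O(n^{2-\beta})$ otherwise.

*Proof.* See Appendices C.2 and C.3.

Thus at $r=d=3$ the posterior mean costs $\tilde\Theta(n)$, while the Gram matrix costs $\tilde\Theta(n^{6/5})$.

## 6 Discussion

With three derivatives, dimension three is the true boundary of nearly linear time for two problems: linear approximation of stationary Gram matrices, and the posterior mean for general kernels. For general Gram matrices the boundary is dimension two.

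Our lower bounds are worst-case over a smoothness class. They do not restrict methods tailored to one known kernel, such as the RBF kernel. The stationary lower bounds use designs with repeated points, and Theorem 5.2 concerns prediction at the training inputs. We have not tracked how the constants depend on $d$.

One case remains open. For $\mathcal S_3$ and $d\in\{4,5,6\}$, a nonlinear algorithm reaches fixed error with $O(n)$ evaluations, but we do not know whether nearly linear time is possible. By Theorem 4.3, counting evaluations cannot rule it out.

## 7 Broader Impact

This work is theoretical. It identifies accuracy guarantees that no fast general-purpose GP method can offer, which may help users judge when further assumptions on a kernel are needed.

## A Auxiliary Results

An operator from a Hilbert space $\mathcal H$ to $\mathbb R^s$ *has rows* $z_1,\dots,z_s$ if it maps $f$ to $(\langle z_i,f\rangle)_i$. We use three published facts. In the first two, $\bar Y$ is the average of $s$ independent copies of a random matrix $Y$ with at most $D$ rows and columns.

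**Chernoff** (Tropp, 2015, Theorem 5.1.1). If $0\preceq Y\preceq bI$, $\mathbb EY=I$ and $0<\eta<1$, then $\Pr(\|\bar Y-I\|>\eta)\le2De^{-\eta^2s/(3b)}$.

**Bernstein** (Tropp, 2015, Corollary 6.2.1). If $\|Y\|\le b$ and $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le v$, then
$$\Pr(\|\bar Y-\mathbb EY\|\ge x)\le2D\exp\Big(\frac{-sx^2/2}{v+2bx/3}\Big).$$

**Solver** (Allen-Zhu et al., 2016, Theorem 5.1, applied to a quadratic, with Markov's inequality). An explicit $s\times s$ system with matrix $A\succeq\lambda I$ can be solved to relative $A$-norm error $\zeta$, with probability $1-\zeta$, in time $O\big(s\sum_i\sqrt{A_{ii}/\lambda}\,\log(2/\zeta)\big)$.

All operators in our fast algorithms have norms polynomial in $n+\tau$. A polynomially small $\zeta$ therefore suffices, and we analyze the solves as exact.

**Lemma A.1.** Let $z$ be a random vector in a subspace of dimension at most $D$, and let $\Sigma=\mathbb Ezz^*$. Suppose $\langle z,(\Sigma+\lambda I)^{-1}z\rangle\le t$, where $\lambda>0$ and $t\ge1$. Let $Z$ have as rows $s\ge6t\eta^{-2}\log(2D/\zeta)$ independent copies of $z/\sqrt s$. With probability $1-\zeta$,
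$$(1-\eta)(\Sigma+\lambda I)\preceq Z^*Z+\lambda I\preceq(1+\eta)(\Sigma+\lambda I).$$

*Proof.* On that subspace, apply Chernoff to $Y=(\Sigma+\lambda I)^{-1/2}(zz^*+\lambda I)(\Sigma+\lambda I)^{-1/2}\preceq2tI$. On its orthogonal complement the claim is trivial. ∎

**Lemma A.2 (Nyström sampling).** Let $V$ have $D$ rows $\sqrt{p_u}\,v_u$, where $p$ is a probability vector and $\|v_u\|^2\le\delta$. Let $t\ge1$ and $\lambda=\delta/t$. Let $Z$ have $s=\lceil24t\log(2D/\zeta)\rceil$ rows $v_u/\sqrt s$, with indices drawn independently from $p$. Put $P=Z^*(ZZ^*+\lambda I)^{-1}Z$. With probability $1-\zeta$,
$$\|V(I-P)\|^2\le\|V(I-P)V^*\|\le2\delta/t .$$
Systems with matrix $ZZ^*+\lambda I$ can be solved in time $\tilde O(s^2)$.

*Proof.* Lemma A.1 with $\eta=1/2$ gives $I-P=\lambda(Z^*Z+\lambda I)^{-1}\preceq2\lambda(V^*V+\lambda I)^{-1}$. Also $(I-P)^2\preceq I-P$. For the last claim, the diagonal entries of $ZZ^*+\lambda I$ are at most $2\lambda$. ∎

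**Lemma A.3 (entry sampling).** Let $B_{uv}=\sqrt{p_up'_v}\,b_{uv}$ have at most $D$ rows and columns, where $p,p'$ are probability vectors and $|b_{uv}|\le\delta$. For $t\ge1$, sampling $\lceil10Dt\log(2D/\zeta)\rceil$ entries gives a sparse linear estimate within $\delta/\sqrt t$ of $B$, with probability $1-\zeta$.

*Proof.* Let $\bar p$ be the average of $p$ and the uniform distribution, so that $\bar p_u\ge\max\{p_u/2,\sqrt{p_u/D}\}$. Define $\bar p'$ likewise. Draw $(u,v)$ from $\bar p\otimes\bar p'$ and put $Y=B_{uv}e_ue_v^\top/(\bar p_u\bar p'_v)$. Then $\mathbb EY=B$ and $\|Y\|\le\delta D$. Both second moments are diagonal with entries at most $4\delta^2D$. Apply Bernstein. ∎

The last lemma turns matrices into smooth kernels. A *level-$l$ cube* is a dyadic cube of side $2^{-l}$. Let $J=\lfloor\log_{2^d}n\rfloor$. Take as design the centres of the level-$J$ cubes, and put any remaining points at the origin.

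For $1\le j\le l\le J$, call the $M=2^{jd-1}$ level-$j$ cubes in the left half of the domain *coarse*. Call the $N=2^{ld-1}$ level-$l$ cubes in the right half *fine*. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Let $\psi_a$ be its rescaling to cube $a$, and let $\boldsymbol\psi_a\in\mathbb R^n$ list its values on the design.

**Lemma A.4.** There is $c_0>0$ with the following property. Let $A\succeq0$ be indexed by these cubes, with $|A_{ab}|\le c_0M^{-\beta}$ when both cubes are coarse and $|A_{ab}|\le c_0N^{-\beta}$ otherwise. Then
$$k(x,x')=\sum_{a,b}A_{ab}\psi_a(x)\psi_b(x')$$
lies in $\mathcal K_r$, and each evaluation reveals at most one entry of $A$. The vectors $\boldsymbol\psi_a$ are orthogonal, with squared norm $n_c\asymp n/M$ for coarse cubes and $n_f\asymp n/N$ for fine cubes.

*Proof.* The kernel is positive semidefinite because $A$ is. Its terms have disjoint supports. A derivative of order at most $r$ of $\psi_a(x)\psi_b(x')$ is $O(2^{jr})$ if both cubes are coarse and $O(2^{lr})$ otherwise. Finally, cubes of one level contain congruent sets of grid points, and $\psi_a=1$ on at least a $2^{-d}$ fraction of those in cube $a$. ∎

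## B Proofs for the Gram Matrix

For $\lambda,\tau\ge1$ we have
$$G(n,\lambda\tau)\le\lambda^{4/\beta}G(n,\tau).\tag{2}$$
To see this, take a pair feasible for $\lambda\tau$, divide both entries by $\lambda^{2/\beta}$, and raise to $1$ any entry that falls below $1$. The new pair is feasible for $\tau$.

### B.1 A Multilevel Form of SKI

Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\phi$ taking values in $\mathcal H$. Let $\Phi$ have rows $\phi(x_i)$, so that $K=\Phi\Phi^*$.

Let $I_l$ be tensor-product Lagrange interpolation of degree $r-1$ on each level-$l$ cube, at a rescaled copy of $r^d$ fixed interior nodes. Put $I_{-1}=0$. The weights $w_u(x)$ are bounded, and Taylor's theorem gives $|f-I_lf|\le C2^{-lr}\|f\|_{C^r}$.

For a node $u$ of level $l$, put $v_u=\phi(u)-I_{l-1}\phi(u)$. Since $I_l$ reproduces $I_{l-1}\phi$,
$$I_l\phi-I_{l-1}\phi=\sum_uw_uv_u .$$
Each inner product $\langle v_u,v_{u'}\rangle$ costs $O(1)$ evaluations. For nodes $u,u'$ of levels $j\le l$, and with $\delta_l=C2^{-lr}$,
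$$|\langle v_u,v_{u'}\rangle|\le\delta_l,\qquad\|\phi(x)-I_l\phi(x)\|^2\le\delta_l,\qquad|k(x,x')-\langle I_l\phi(x),I_l\phi(x')\rangle|\le\delta_l.\tag{3}$$
Indeed, if $v$ is a bounded combination of $O(1)$ vectors $\phi(z)$, then $\langle v,\phi(\cdot)\rangle$ has $C^r$ norm $O(1)$. Each quantity in (3) is an interpolation error of such a function, or a sum of two such errors.

Keep only nodes whose cube contains design points. At level $l$ there are $O(N_l)$ of them, where $N_l=\min\{n,2^{ld}\}$. If the cube $Q$ of $u$ contains $n_Q$ design points, put $p_u=n_Q/(r^dn)$. These numbers sum to $1$ on each level.

Let $V_l$ have rows $\sqrt{p_u}\,v_u$, and let $(W_l)_{iu}=w_u(x_i)/\sqrt{p_u}$. The matrix $W_l$ is block diagonal over cubes, and each block has squared Frobenius norm $O(n)$. Hence $\|W_l\|=O(\sqrt n)$. The operator $\Phi_L=\sum_{l\le L}W_lV_l$ has rows $I_L\phi(x_i)$, so (3) gives
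$$\|K-\Phi_L\Phi_L^*\|\le n\delta_L,\qquad\|\Phi-\Phi_L\|^2\le n\delta_L.\tag{4}$$

To multiply by $[W_0,\dots,W_L]$, accumulate the local polynomials down the tree of occupied cubes and then evaluate once at each design point. Reversing these steps gives the transpose. Both cost $O(n)+\tilde O(N_L)$. So does building the tree, by bucketing if $2^{Ld}\le n$ and by sorting otherwise.

### B.2 Proof of Theorem 4.1: Upper Bound

Let $L$ be minimal with $n\delta_L\le\epsilon/2$. Put $\tau'=C_1\tau(L+1)^2$ with $C_1$ large, so that in particular $\tau'\ge2^{Lr}$. We have
$$\Phi_L\Phi_L^*=\sum_{j,l\le L}W_j(V_jV_l^*)W_l^\top.$$
By (4), it suffices to approximate each block $V_jV_l^*$ to within $O(1/\tau')$. By symmetry assume $j\le l$, and put
$$t_1=(\tau'2^{-lr})^2\ge1,\qquad t_2=\tau'2^{-(j+l)r/2}\ge1 .$$
There are three ways to treat the block. Each cost below covers both evaluations and time.

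1. Read it completely, at cost $O(N_jN_l)$.
2. Apply Lemma A.3 with $t=t_1$. By (3), the error is $\delta_l/\sqrt{t_1}=O(1/\tau')$. The cost is $\tilde O(t_1N_l)$.
3. Apply Lemma A.2 with $t=t_2$ to the vectors $v_u/\sqrt{\delta_j}$ of level $j$ together with the vectors $v_u/\sqrt{\delta_l}$ of level $l$, using probabilities $p_u/2$. The off-diagonal block of its conclusion gives
$$\|V_jV_l^*-V_jPV_l^*\|\le4\sqrt{\delta_j\delta_l}/t_2=O(1/\tau').$$
We store $V_jZ^*$, $ZZ^*$ and $ZV_l^*$. The cost is $\tilde O(t_2N_l+t_2^2)$.

Use the method corresponding to $t=\min\{N_j,t_1,t_2\}$. Since $t\le N_j\le N_l$, its cost is $\tilde O(tN_l)$. Moreover,
$$N_l^\beta t^{1/2}\le2^{lr}t_1^{1/2}=\tau',\qquad(tN_l)^{\beta/2}t\le2^{(j+l)r/2}t_2=\tau'.$$
So $(t,N_l)$ is feasible in (1), and $tN_l\le G(n,\tau')=\tilde O(G(n,\tau))$ by (2). This also bounds $N_L$. Take $\zeta=1/(10(L+1)^2)$ and sum over the blocks. ∎

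### B.3 Proof of Theorem 4.1: Lower Bound

Fix a small $c_1>0$. By (2) and rounding by constant factors, there are $M\le N$ of the form in Lemma A.4 that are feasible for $c_1\tau$ and have $MN=\Omega(G(n,\tau))$. Put
$$u=c_0M^{-\beta},\qquad\theta=c_0\min\{N^{-\beta},\,(MN)^{-\beta/2}M^{-1/2}\}.$$
Feasibility gives $\theta\ge c_0\sqrt M/(c_1\tau)$. For a uniformly random $S\in\{\pm1\}^{M\times N}$, let
$$A=\begin{pmatrix}uI&\theta S\\ \theta S^\top&(\theta^2/u)S^\top S\end{pmatrix}.$$
This is the Gram matrix of the columns of $[\sqrt u\,I,\ \theta S/\sqrt u]$. Its last block has entries of size at most $\theta^2M/u\le c_0N^{-\beta}$. Hence Lemma A.4 applies.

Given an output $\hat K$, put $\hat S_{ab}=\boldsymbol\psi_a^\top\hat K\boldsymbol\psi_b/(\theta n_cn_f)$ for coarse $a$ and fine $b$. The same formula applied to $K$ returns $S$. On success, therefore,
$$\|\hat S-S\|\le\frac{\epsilon}{\theta\sqrt{n_cn_f}}\le\frac{C\sqrt{MN}}{\theta\tau}\le\frac{\sqrt N}2$$
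if $c_1$ is small enough. The difference has rank at most $M$, so $\|\hat S-S\|_F^2\le MN/4$. The signs of $\hat S$ are thus wrong in at most $MN/4$ places.

Fix a seed for which the algorithm succeeds on at least $2/3$ of the matrices $S$. Each entry of $A$ takes at most $M+1$ values, so $q$ evaluations lead to at most $(M+1)^q$ outputs. By Hoeffding's inequality, a fixed sign matrix is within Hamming distance $MN/4$ of $S$ with probability at most $e^{-MN/8}$. Hence $(M+1)^qe^{-MN/8}\ge2/3$, which gives $q=\Omega(MN/\log n)$. ∎

### B.4 Proof of Theorem 4.2

Given the product $MN$, the smallest $M$ with $1\le M\le N\le n$ is $\max\{1,MN/n\}$. It follows that
$$F=\max\{MN:\ 1\le M\le N\le n,\ (MN)^\beta M^{1/2}\le\tau\}.$$

**Upper bound.** If $F=n^2$, read $K$. Otherwise $F^\beta\sqrt t=\tau$, where $t=\max\{1,F/n\}$. Use SKI on a regular grid of $m\asymp F$ points with local interpolation of degree $r-1$. As in (3), a large enough constant in $m$ gives a matrix $\tilde K$ with entrywise error at most $F^{-\beta}$. It uses $O(m)$ values of $\kappa$ and time $O(n+m\log m)$.

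If $t=1$, then $\|K-\tilde K\|\le nF^{-\beta}=\epsilon$. Otherwise apply Lemma A.3, with uniform weights, to $(K-\tilde K)/n$. This uses $\tilde O(nt)=\tilde O(F)$ entries and reduces the error to $nF^{-\beta}/\sqrt t=\epsilon$.

**A hard design.** Let $M=g_1^d\le N=g_2^d\le n/2$ with integers $g_1,g_2$, and put $h=1/(4g_1g_2)$. Then $h^r\asymp(MN)^{-\beta}$. Define two sets of sites,
$$\mathcal A=h\{0,\dots,g_1-1\}^d,\qquad\mathcal B=\tfrac12\mathbf 1+g_1h\{0,\dots,g_2-1\}^d .$$
Place $n_1=\lfloor n/(2M)\rfloor$ points at each site of $\mathcal A$ and $n_2=\lfloor n/(2N)\rfloor$ at each site of $\mathcal B$. Place the rest at $(1-h/2)\mathbf 1$. The $MN$ differences $z\in\mathcal B-\mathcal A$ are distinct points of $h\mathbb Z^d\cap(1/4,3/4)^d$.

**Lower bound.** Choose such $M,N$ with $MN=\Omega(F)$ and $(MN)^\beta\sqrt M\le c_1\tau$, for a small $c_1$. For $\omega$ uniform on $[-\pi,\pi]^d$, let
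$$\kappa_\omega(x)=\theta\cos(\omega\cdot x/h),\qquad\theta=(h/\pi)^r .$$
These kernels lie in $\mathcal S_r$. The functions $c_z(\omega)=\cos(\omega\cdot z/h)$ are orthogonal, each with squared norm $1/2$.

Fix a seed that succeeds on a set $\Omega_0$ of frequencies of probability at least $2/3$. Average $\hat K/\theta$ over the pair of sites with difference $z$, and call the result $\hat c_z(\omega)$. On $\Omega_0$, the $M\times N$ matrix of errors $\hat c_z-c_z$ has norm at most $\epsilon/(\theta\sqrt{n_1n_2})\le\sqrt N/4$. Thus $\sum_z(\hat c_z-c_z)^2\le MN/16$ there.

By linearity, the functions $1_{\Omega_0}\hat c_z$ span a space of dimension at most $q$, the number of evaluations. Let $\Pi$ be the orthogonal projection onto it. Bessel's inequality gives $\sum_z\|\Pi c_z\|^2\le q/2$. Also $\|1_{\Omega_0}c_z\|^2\ge\frac12-\frac13$. Therefore
$$\frac{MN}{16}\ge\sum_z\big(\|1_{\Omega_0}c_z\|^2-\|\Pi c_z\|^2\big)\ge\frac{MN}6-\frac q2,$$
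and $q\ge MN/5$. ∎

### B.5 Proof of Theorem 4.3

**Lower bound.** Use the design of B.4 with $M=N$. Fix a smooth positive semidefinite function $\chi$ supported in $(-1/2,1/2)^d$ with $\chi(0)=1$, such as a normalized autocorrelation of a bump. For $z\in\mathcal B-\mathcal A$ and $\theta=ch^r$, put
$$\kappa_0(x)=\theta\chi(x/h),\qquad\kappa_z(x)=\kappa_0(x)+\tfrac12\kappa_0(x-z)+\tfrac12\kappa_0(x+z).$$
The Fourier transform of $\kappa_z$ is that of $\kappa_0$ times $1+\cos(\omega\cdot z)\ge0$. So all these kernels lie in $\mathcal S_r$ for small $c$.

The Gram matrices of $\kappa_z$ and $\kappa_0$ differ on exactly one pair of sites, and the difference has norm $\theta n_1/2\asymp nN^{-1-2\beta}$. This exceeds $2\epsilon$ for some $N\asymp\min\{n,\tau^{1/(1+2\beta)}\}$.

Run the algorithm on $\kappa_0$. If it never evaluates in the support of $\kappa_z-\kappa_0$, it gives the same output on both kernels and fails on one. This event has probability at most $2/3$. The $N^2$ supports are disjoint, so $q\ge N^2/3$.

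**Upper bound.** Reading $K$ costs $n^2$, so it suffices to prove the other bound.

*Step 1: spectral decay.* Let $\varrho$ be the spectral measure of $\kappa$. The central difference of order $2r$ at the origin, with step $u$ in coordinate $i$, gives
$$\int(2-2\cos u\omega_i)^r\,d\varrho\le(2u)^r.$$
Average over $u\in[0,2/b]$. When $|\omega_i|\ge b$, the averaged integrand is at least $1$ by Jensen's inequality. Hence $\varrho(|\omega|_\infty\ge b)\le Cb^{-r}$.

Multiply $\kappa$ by a smooth cutoff equal to $1$ on $[-1,1]^d$ and supported in $(-\pi,\pi)^d$. Regard the product $f$ as a function on the torus. Its Fourier coefficients are values of the convolution of $\varrho$ with a rapidly decreasing function. So $\sum_{|z|_\infty>b}|\hat f(z)|\le Cb^{-r}$ for $b\ge1$.

For an integer $b\ge1$, let $g$ be $f$ minus its trigonometric interpolant on $m=(2b+1)^d$ grid points. Put $\rho_z=1+j$, where $j\ge0$ is the least integer with $|z|_\infty\le2^jb$. Interpolation moves each frequency to its alias in $\{-b,\dots,b\}^d$. Summing over dyadic shells therefore gives
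$$\|g\|_*:=\sum_z\rho_z|\hat g(z)|\le Cm^{-\beta}.\tag{5}$$

*Step 2: one round of estimation.* Let $\nu$ be the average of the uniform measure on the torus and the empirical measure of the $n^2$ differences $x_i-x_j$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Rescale so that $g$ lies in the unit ball of $\|\cdot\|_*$, which is compact in the uniform norm.

Given an estimate $g_0$ in this ball, put $e=g-g_0$, so that $|e|\le2$. Evaluate $e$ at $s\le m$ independent points $t_a\sim\nu$. Let $g_1$ minimize, over $\varphi$ in the ball,
$$\|\varphi-g_0\|_\nu^2-\frac2s\operatorname{Re}\sum_a\overline{e(t_a)}\,(\varphi-g_0)(t_a).$$
Define $\xi(\varphi)=\frac1s\sum_a(\bar e\varphi)(t_a)-\int\bar e\varphi\,d\nu$ and $\xi_z=\xi(\exp(\mathrm iz\cdot))$. The objective equals $\|\varphi-g\|_\nu^2-\|e\|_\nu^2-2\operatorname{Re}\xi(\varphi-g_0)$.

Put $\Delta=g_1-g$ and compare with $\varphi=g$. For any $\lambda>0$,
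$$\|\Delta\|_\nu^2\le2\sum_z|\hat\Delta(z)||\xi_z|\le4\lambda+2\|\hat\Delta\|_{\ell^2}Y,\qquad Y^2=\sum_z(|\xi_z|-\lambda\rho_z)_+^2 .$$
Parseval's identity gives $\|\hat\Delta\|_{\ell^2}^2\le2\|\Delta\|_\nu^2$. Hence $\|\Delta\|_\nu^2\le8\lambda+8Y^2$.

The scalar Bernstein inequality gives $\Pr(|\xi_z|>uv)\le4\exp(-u)$ for $u\ge0$, where $v=C(\|e\|_\nu/\sqrt s+1/s)$. Take $\lambda=\ell v$ with $\ell=\log(m/s)+C_2$. At most $2^{jd}m$ frequencies have $\rho_z=1+j$. For large $C_2$ it follows that
$$\mathbb EY^2\le8v^2m\sum_{j\ge0}2^{jd}\exp(-\ell(1+j))\le16sv^2\exp(-C_2)\le\tfrac1{64}\big(\|e\|_\nu^2+1/s\big).$$
Also $8\lambda\le\frac18\|e\|_\nu^2+C\ell^2/s$. Thus
$$\mathbb E\|g-g_1\|_\nu^2\le\tfrac14\|g-g_0\|_\nu^2+C\ell^2/s .$$

*Step 3: iteration.* Start from $0$ and use fresh samples of sizes $1,2,4,\dots,2^T$, where $T=\lfloor\log_2m\rfloor$. The final mean squared error is at most
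$$4^{-T}+C\sum_{i=0}^T4^{i-T}(1+T-i)^22^{-i}=O(1/m).$$
Undo the scaling in (5), add back the interpolant, and take real parts at the differences $x_i-x_j$. With $O(m)$ evaluations we obtain $\mathbb E\|K-\hat K\|_F^2\le Cn^2m^{-1-2\beta}$. By Markov's inequality, $m=O(\tau^{2/(1+2\beta)})$ suffices. ∎

### B.6 Proof of Corollary 4.4

Write $N=\tau^a$ and $M=\tau^b$, and first ignore the restriction $N\le n$. The constraints in (1) become $0\le b\le a$ and
$$\text{(i) }\ \beta a+b/2\le1,\qquad\text{(ii) }\ \beta a+(\beta+2)b\le2 .$$
For $\beta\ge1/2$, four times (i) plus $2\beta-1$ times (ii) gives $\beta(2\beta+3)(a+b)\le4\beta+2$. Equality holds at
$$a=\frac{2\beta+2}{\beta(2\beta+3)},\qquad b=\frac2{2\beta+3}.$$
For $\beta\le1/2$, (i) gives $a+b\le1/\beta$, with equality at $(a,b)=(1/\beta,0)$. In both cases the maximum of $MN$ is $\tau^{1/\alpha}$.

For fixed $\epsilon$ we may take $\tau=n$ by (2). If $2\beta^2+\beta\ge2$, the displayed point has $a\le1$ and remains optimal. Otherwise, (ii) and $a\le1$ give $a+b\le4/(2+\beta)$. This is attained at $a=1$, $b=(2-\beta)/(2+\beta)$, which then satisfies (i).

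We have $\gamma<1$ exactly when $2\beta^2-\beta-2>0$. The value $\gamma=1$ cannot occur because $\beta$ is rational. Theorem 4.1 now gives the threshold.

Finally, $G(n,n^\alpha)=n$, and at the maximizer $N/M$ is a positive power of $n$. Increasing $M$ shows that $G(n,\lambda n^\alpha)\ge n\min\{\lambda,n\}^c$ for $\lambda\ge1$ and some $c>0$. This proves the last claim. ∎

## C Proofs for the Gaussian Process Applications

### C.1 Proof of Proposition 5.1

Use the kernels $\kappa_0,\kappa_z$ of B.5 and take $y=0$. Choose $N\asymp n^{1/(1+2\beta)}$ so that $\lambda=\theta n_1\ge\sigma^2$. Passing from $\kappa_0$ to $\kappa_z$ replaces two eigenvalues $\lambda,\lambda$ of $K$ by $\lambda/2,3\lambda/2$. This multiplies $\det(K+\sigma^2I)$ by
$$1-\frac{\lambda^2}{4(\lambda+\sigma^2)^2}\le\frac{15}{16}.$$
So $\mathcal L$ changes by more than $1/32$, and the argument of B.5 gives $q\ge N^2/3$. ∎

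### C.2 Proof of Theorem 5.2: Lower Bound

In Lemma A.4, take $M=N\asymp n^{1/(1+\beta)}$ if $\beta\ge1$. Otherwise take $N\asymp n$ and $M\asymp n^{1-\beta}$. With $\theta=c_0N^{-\beta}$, we have $MN\asymp n^{\gamma'}$, $\theta n_c\asymp1$ and $\theta n_f\asymp M/N$.

Label the coarse cubes $1,\dots,M$, and give the fine cubes independent uniform labels from this set. Let $A_{ab}=\theta$ when the labels agree and $A_{ab}=0$ otherwise. Put $y=\sum_{a=1}^M(-1)^a\boldsymbol\psi_a$, so that $\|y\|^2\le n$.

Let $g_a$ be the sum of $\boldsymbol\psi_b$ over all cubes $b$ with label $a$, and let $m_a$ count the fine ones. Then $K=\theta\sum_ag_ag_a^\top$ with orthogonal $g_a$, so
$$Hy=\sum_{a=1}^M\frac{(-1)^a\theta n_c}{\theta(n_c+m_an_f)+\sigma^2}\,g_a .$$

Call a fine cube *crowded* if its label $a$ has $m_a>200N/M$. By Markov's inequality this has probability at most $1/100$. Guess the parity of the label of each fine cube $b$ from the sign of $\boldsymbol\psi_b^\top\hat\mu$. A wrong guess at an uncrowded cube contributes $\Omega(n/N)$ to $\|\hat\mu-Hy\|^2$. For small $\epsilon$, a successful run therefore makes at most $N/100$ such errors. The expected number of wrong guesses is at most $N/3+N/50<0.36N$.

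Now fix any seed. An evaluation reveals at most whether two cubes share a label. Call a fine cube *fresh* while it has been in at most $M/10$ tests against other cubes, all negative. Given the transcript and all other labels, the label of a fresh cube is uniform on a set of at least $0.9M$ values. Hence a test involving a fresh cube is positive with probability at most $2/M$. Likewise, the final guess for a fresh cube is wrong with probability at least $0.4$.

Among $q$ tests, positive answers spoil at most $4q/M$ fresh cubes in expectation. At most $20q/M$ cubes are tested more than $M/10$ times. If $q\le MN/240$, the expected number of wrong guesses is therefore at least $0.4\cdot0.9N=0.36N$, a contradiction. ∎

### C.3 Proof of Theorem 5.2: Upper Bound

Use the notation of B.1. Put $\Sigma=\Phi^*\Phi$, so that $H=\Phi(\Sigma+\sigma^2I)^{-1}\Phi^*$. Let $\eta=\epsilon/8$ and $R=n^{1/(1+\beta)}$. Choose $l_0$ with $2^{l_0d}\asymp R$. Then $n\delta_{l_0}\asymp R$ and $R^2\le n^{\gamma'}$. We give the sampling lemmas total failure probability at most $1/10$.

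*Step 1: approximate $\Phi$.* Let $L$ be minimal with $n\delta_L\le\eta^2\sigma^2/4$. For $l\le l_0$, put $P_l=I$. For $l_0<l\le L$, obtain $Z_l$ and $P_l$ by applying Lemma A.2 to $V_l$ with $t=1+C(L+1)^2n\delta_l$. For large $C$, (4) shows that
$$\hat\Phi=\sum_{l\le L}W_lV_lP_l\quad\text{satisfies}\quad\|\Phi-\hat\Phi\|\le\eta\sigma.$$
Each $Z_l$ has $\tilde O(n2^{-lr})=\tilde O(R)$ rows, and forming $V_lZ_l^*$ costs $\tilde O(N_ln2^{-lr})$. For $\beta\ge1$ this is $\tilde O(nR^{1-\beta})=\tilde O(R^2)$. For $\beta\le1$ it is $\tilde O(n^{2-\beta})$, because $N_l\le n^{1-\beta}2^{lr}$.

*Step 2: approximate $\Sigma$.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the values of level-$l_0$ piecewise polynomials. It is block diagonal with blocks of rank at most $r^d$, so its diagonal can be computed in time $O(n)$. Its range contains the constants on each cube, so $\Pi_{ii}\ge1/n_Q$ for $x_i\in Q$.

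For $f\in\mathcal H$, (3) shows that $\Phi f$ is entrywise within $\sqrt{\delta_{l_0}}\|f\|$ of a vector in the range of $\Pi$. It follows that
$$|(\Phi f)_i|\le\sqrt{\Pi_{ii}}\,\big(\|\Phi f\|+2\sqrt{n_Q\delta_{l_0}}\,\|f\|\big).$$
By Cauchy–Schwarz,
$$\langle\phi(x_i),(\Sigma+\sigma^2I)^{-1}\phi(x_i)\rangle\le\ell_i:=\Pi_{ii}(1+4n_Q\delta_{l_0}/\sigma^2),\qquad\Lambda:=\sum_i\ell_i=O(R).$$
Apply Lemma A.1 with $\lambda=\sigma^2$ and $t=\Lambda$ to $z=\sqrt{\Lambda/\ell_i}\,\phi(x_i)$, where $i$ has probability $\ell_i/\Lambda$. We obtain $Z$ with $s=\tilde O(R)$ rows $\omega_a\phi(x_{i_a})$. Since $\mathbb E\sum_a\omega_a^2=n$, we have $\sum_a\omega_a^2\le20n$ with probability at least $0.95$.

*Step 3: the error.* Put $\hat H=\hat\Phi(Z^*Z+\sigma^2I)^{-1}\hat\Phi^*$ and $B=(\Sigma+\sigma^2I)^{-1/2}$. Then $H=(\Phi B)(\Phi B)^*$ and $\hat H=(\hat\Phi B)D(\hat\Phi B)^*$, where $\|D-I\|\le2\eta$ by Step 2. Also $\|\Phi B\|\le1$ and $\|(\hat\Phi-\Phi)B\|\le\eta$. Hence
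$$\|\hat H-H\|\le2\eta(1+\eta)^2+2\eta+\eta^2\le7\eta.$$
We output $\hat\mu=\hat Hy$.

*Step 4: the cost.* Every element of $\mathcal H$ formed in computing $\hat Hy$ is a combination of the rows of $Z$, of the $Z_l$, and of the $V_l$ with $l\le l_0$. There are $\tilde O(R)$ such rows, and we compute their Gram matrix at cost $\tilde O(R^2)$. Given this matrix, products with $\hat\Phi$ and $\hat\Phi^*$ cost $O(n)+\tilde O(n^{\gamma'})$ by Lemma A.2 and Step 1.

It remains to apply $(Z^*Z+\sigma^2I)^{-1}$. Let $E_l\subset\mathbb R^s$ consist of the vectors $(\omega_ag(x_{i_a}))_a$, where $g$ is a level-$l$ piecewise polynomial. Let $\Pi_l$ be the orthogonal projection onto $E_l$. These spaces are nested. In the Hilbert–Schmidt norm, (3) gives
$$\|(I-\Pi_l)Z\|_{HS}^2\le20n\delta_l,\qquad\|Z\|_{HS}^2\le20n.$$

Form a matrix $T$ by stacking, as rows, orthonormal bases of $E_0$ and of $E_l\ominus E_{l-1}$ for $1\le l\le l_0$, followed by $I-\Pi_{l_0}$. Then $T^\top T=I$. Each $E_l\ominus E_{l-1}$ splits over level-$(l-1)$ cubes into pieces of bounded dimension, so $T$ can be built and applied in time $\tilde O(s)$. With $Z'=TZ$,
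$$(Z^*Z+\sigma^2I)^{-1}=\sigma^{-2}\big(I-Z'^*(Z'Z'^*+\sigma^2I)^{-1}Z'\big),$$
and forming $Z'Z'^*$ costs $\tilde O(R^2)$.

Level $l$ contributes $O(2^{ld})$ rows to $Z'$. By Cauchy–Schwarz their norms sum to $O(\sqrt{n2^{l(d-r)}})$, which is $O(\sqrt n+R)$ for $0\le l\le l_0$. The norms of the last $s$ rows sum to $O(\sqrt{sn\delta_{l_0}})=\tilde O(R)$. The solver of Appendix A therefore takes time $\tilde O(R(\sqrt n+R))$.

The total time is $O(n)+\tilde O(n^{\gamma'}+R\sqrt n)$. If $\beta>1$, both terms under the tilde are powers of $n$ below one. If $\beta\le1$, then $R\sqrt n\le R^2\le n^{2-\beta}$. ∎
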